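# A short proof that players learn to be prepared

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who are indifferent between several best replies may favor the one they used last. Kets and Voorneveld (2005) model this bias in finite games, with beliefs supported by the last $T$ periods of play. They show that play settles down in a minimal prep set if $T$ is at least $\sum_i |A_i|-n+1$ and at least $2\max_i|A_i|$, where $A_1,\dots,A_n$ are the action sets. This paper gives a short, self-contained proof for the same processes and the same memory bound. In a recurrent class, once all actions of the class are in memory, each player's oldest such action is his only best reply within the class to some belief. One rotation through the actions then shows that they can all be chosen at will. A further argument removes the requirement $T\ge 2\max_i|A_i|$.

JEL classification: C72, D83

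Keywords: learning, minimal prep sets, recency bias, bounded memory, recurrent classes.

## 1. Introduction

When several actions are equally good, habit or salience may lead a player to choose the one he used most recently. Kets and Voorneveld (2005, 2008) build this bias into a model of adaptive play in finite games. In every period, each player forms a belief supported by the last $T$ periods of play and chooses his most recently used best reply. Their main theorem says that, for $T$ above an explicit bound, play settles down in a minimal prep set. This paper gives a much shorter proof of that theorem.[^1]

A prep set (Voorneveld, 2004) is a product set of actions that offers each player some best reply to every belief supported in the set. A curb set (Basu and Weibull, 1991) must contain all such best replies, and Hurkens (1995) proves convergence to minimal curb sets for players who have a sufficiently long memory and no recency bias. For prep sets, the hard part is minimality. Suppose play takes place in a prep set $Y$ that contains a smaller prep set $X$. Even against a belief supported in $X$, the most recent best reply may lie outside $X$. One must therefore make the actions of $X$ the most recent ones, without losing from memory the actions that justify playing them.

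The closest earlier argument is that of Kets and Voorneveld (2005, Appendix A), which takes six lemmas. They remove blocked actions, correct the frequencies of the remaining actions, and sort the memory by switching neighbors, starting over whenever another action becomes blocked. The proof below needs none of these operations. Its new ingredient is a property of the *oldest* action. In a recurrent class, once all actions of the class are in memory, a player's oldest such action is his only best reply within the class to some belief. This property concerns payoffs alone, so it survives any later change in the order of the actions. When players keep choosing their oldest actions, every action is oldest in its turn. Hence every action has the property, and the players can simply play through $X$.

The other ingredients have precedents. The reduction to finitely many states, the trapping of play in a recently used prep set, and the counting argument in Step 1 come from Kets and Voorneveld (2005, Steps 4, 3 and 1, respectively), who refer to Hurkens (1995) for the same count. Their proof also brings $X$ to the front of memory, and it uses a different cyclic replay, in which players repeat what they did $T$ periods earlier. Studying the actions that occur in a recurrent class is a standard method (cf. Young, 1998, Saran and Serrano, 2010). Everything needed is proved here, apart from one textbook fact about finite Markov chains.

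Section 2 fixes notation and Section 3 describes the process. Section 4 states the theorem and outlines its proof. Section 5 weakens the assumptions on memory length and prior play, and Section 6 concludes. The proofs are in the appendices.

[^1]: All numbering and comparisons refer to the 2005 discussion paper; I have not had access to the text of the 2008 journal version. I know of no proof for general finite games other than that of Kets and Voorneveld.

## 2. Preliminaries

A ***game*** $G=\langle N,(A_i)_{i\in N},(u_i)_{i\in N}\rangle$ has players $N=\{1,\dots,n\}$, nonempty finite action sets $A_i$, and payoff functions $u_i$ on $A=\times_{i\in N}A_i$. A ***product set*** is a set $X=\times_{i\in N}X_i$ with $\emptyset\ne X_i\subseteq A_i$ for all $i$. A ***belief on $X$*** of player $i$ is an element $\alpha_{-i}$ of $\times_{j\ne i}\Delta(X_j)$, where $\Delta(X_j)$ is the set of probability distributions on $X_j$. The set of actions in $A_i$ that maximize his expected payoff against $\alpha_{-i}$ is $BR_i(\alpha_{-i})$.

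A product set $X$ is a ***prep set*** if $BR_i(\alpha_{-i})\cap X_i\neq\emptyset$ for every player $i$ and every belief $\alpha_{-i}$ on $X$. In particular, $A$ is a prep set. A prep set is ***minimal*** if it contains no other prep set.

A ***history*** is a finite sequence $h=(a^1,\dots,a^L)$ of action profiles, where $a^k$ was played $k$ periods ago. We call $a^1$ the ***latest profile***. For $1\le k\le L$, put
$$p_i(h,k)=\{a_i^1,\dots,a_i^k\},\qquad p(h,k)=\times_{i\in N}\,p_i(h,k).$$
Player $i$'s ***list*** orders the actions he has used by their last use, with the most recent first. Playing an action moves it to the front and leaves the order of the others unchanged. A product set $X$ ***leads*** if, for every $i$, the set $X_i$ consists of the first $|X_i|$ entries of $i$'s list.

A ***recurrent class*** of a finite Markov chain is a nonempty set of states that cannot be left and in which every state can be reached from every other. With probability one, a finite Markov chain enters a recurrent class and then visits each state of that class infinitely often (see, e.g., Norris, 1997, Ch. 1).

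## 3. Adaptive play

This section recalls the model of Kets and Voorneveld (2005). Fix a game $G$ and a memory length $T\in\mathbb N$.

### 3.1. Transition probabilities

Let $H$ be the set of histories of length at least $T$ in which every player has used each of his actions. The ***window*** of $h\in H$ is the product set $p(h,T)$. A player's ***reply*** to a belief is the first best reply to it on his list.

At history $h$, beliefs on the window are drawn from distributions that depend only on the player and the last $T$ profiles, and each player chooses his reply. The class $\mathscr P$ consists of the resulting transition probability functions $P$ for which $P(h,h')>0$ if and only if:

- **P1.** $h'$ arises from $h$ by adding a new latest profile $b$.
- **P2.** For every $i$, the action $b_i$ is $i$'s reply at $h$ to some belief on the window of $h$.

A profile $b$ as in P2 is called ***feasible***. The beliefs of different players need not agree. A player can always reply to the latest profile, viewed as a degenerate belief.

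### 3.2. State space

The ***state*** of a history consists of its last $T$ profiles and the players' lists. The state determines the distribution of the next profile, and the state and the next profile together determine the next state. The states therefore form a finite Markov chain. Windows, replies, feasible profiles and leading sets depend only on the state $s$, and for $k\le T$ we write $p(s,k)$ and $p_i(s,k)$ in place of $p(h,k)$ and $p_i(h,k)$.

## 4. Convergence and steps towards the proof

A history is ***settled in $X$*** if its latest profile lies in $X$ and so does the latest profile of every history that can be reached from it. Play ***eventually settles down in a minimal prep set*** if, from every initial history, the probability that the history after $k$ periods is settled in some minimal prep set tends to one as $k\to\infty$.

**Theorem 4.1** (Kets and Voorneveld, 2005). *Let $G$ be a game, let*
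$$T\ \ge\ \max\Big\{\sum_{i\in N}|A_i|-n+1,\ 2|A_1|,\dots,2|A_n|\Big\},\tag{1}$$
*and let $P\in\mathscr P$. Then play eventually settles down in a minimal prep set. Moreover, with probability one, the actions used infinitely often form a minimal prep set.*

The last sentence makes precise their remark that play does not settle in a proper subset of a minimal prep set.

The proof fixes a recurrent class and shows that the actions occurring in it form a minimal prep set $Y$. Its one tool is that a leading prep set can trap play forever, and so must contain $Y$ (Lemma A.1). Each of three steps uses this once. Let $m=\max_i|Y_i|$.

**Step 1: Fill the window.** Add new actions until the recently used ones form a prep set. This set leads, so it equals $Y$.

**Step 2: Rotate.** Deleting a player's oldest action from $Y$ cannot leave a prep set, since that set would lead. So this action is his only best reply in $Y_i$ to some belief on $Y$. Playing oldest actions for $m$ periods shows that all actions of $Y$ have this property, and places them all within the last $m$ periods.

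**Step 3: Play any prep set $X\subseteq Y$.** Since $T\ge 2m$, no action is forgotten during the next $m$ periods. The players can spend these periods playing through $X$. Then $X$ leads, so $X=Y$.

## 5. Discussion of assumptions

The two results in this section are not needed for Theorem 4.1.

### 5.1. Shortening the memory

The inequalities $T\ge2|A_i|$ are used only in Step 3. A slower version of that step, which borrows the idea of neighbor switches from Kets and Voorneveld (2005, Section A.4), makes them unnecessary.

**Proposition 5.1.** *Theorem 4.1 remains true if (1) is replaced by*
$$T\ \ge\ \sum_{i\in N}|A_i|-n+1.\tag{2}$$

In two-player games, this lowers the bound from $2\max\{|A_1|,|A_2|\}$ to $|A_1|+|A_2|-1$.

### 5.2. Dropping the assumption on prior play

Now admit all histories of length at least $T$, so that a list may omit some actions. If a player's list contains a best reply to his belief, the first one is his only reply, as before. Otherwise, every best reply counts as a reply. Let $\mathscr P^*$ be the class of transition probability functions on these histories such that the distribution of the next profile depends only on the state, and $P(h,h')>0$ if and only if P1 and P2 hold, where $b_i$ in P2 may be any reply.

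**Proposition 5.2.** *If $T$ satisfies (2), the conclusions of Theorem 4.1 hold for every $P\in\mathscr P^*$.*

## 6. Concluding remarks

The proof shows why ties between best replies do not obstruct convergence. Every action that survives in a recurrent class is, against some belief, strictly better than the player's other surviving actions. While the window contains all these actions, the recency bias therefore excludes none of them.

No claim is made that (2) is sharp. Much less memory can suffice in particular games: Kets and Voorneveld (2007) show that two periods are enough in the minority game.

## Appendix A. Proof of Theorem 4.1

Fix a recurrent class $C$ of the chain of states. Put
$$Y_i=\bigcup_{s\in C}p_i(s,T),\qquad Y=\times_{i\in N}Y_i,\qquad m=\max_{i\in N}|Y_i|.$$
Every history whose state lies in $C$ is settled in $Y$. If the chain visits every state of $C$ infinitely often, the actions that player $i$ uses infinitely often are exactly those in $Y_i$. By the Markov chain fact in Section 2, it thus suffices to prove that **$Y$ is a minimal prep set**.

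Feasible play that starts in $C$ stays in $C$, so all windows below are contained in $Y$. Call a state of $C$ ***full*** if its window equals $Y$. Three properties follow directly from the definitions:

- **(L1)** For $1\le k\le T$, the set $p(s,k)$ leads at $s$.
- **(L2)** If $X$ leads and $X_i$ contains a best reply to a belief, then $i$'s reply to that belief lies in $X_i$.
- **(L3)** If $X$ leads, then it contains the latest profile, and it still leads after a profile in $X$ is played.

**Lemma A.1.** *If a prep set $X$ leads at some state of $C$, then $Y\subseteq X$.*

**Proof.** From that state, let all players reply to the latest profile, $T$ times in a row. By (L2) and (L3), play stays in $X$, so we reach a state where $X$ leads and contains the window. At any such state, all available beliefs are beliefs on $X$. Hence, again by (L2) and (L3), both properties persist under every feasible profile. Every state of $C$ can still be reached, so $X$ contains all their windows. □

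**Step 1:** *$Y$ is a prep set, and $C$ contains a full state.*

**Proof.** Starting from any $s_1\in C$, we construct states $s_k\in C$ such that
$$k\le T\quad\text{and}\quad\sum_{i\in N}|p_i(s_k,k)|\ge n+k-1.\tag{3}$$
This holds for $k=1$. Suppose that it holds for $k$ and that $Z=p(s_k,k)$ is not a prep set. Then $Z\ne A$, so (3) and (1) give $k<\sum_i|A_i|-n+1\le T$. Some player $i$ has a belief on $Z$ with no best reply in $Z_i$. Let him reply to it, and let the others reply to the latest profile. In the resulting state $s_{k+1}$, the set $p(s_{k+1},k+1)$ strictly contains $Z$, so (3) holds for $k+1$.

Since $k$ cannot exceed $T$, the construction ends with a prep set $p(s_k,k)$. By (L1) and Lemma A.1,
$$Y\subseteq p(s_k,k)\subseteq p(s_k,T)\subseteq Y,$$
so these sets are equal. □

Call $y\in Y_i$ ***essential*** if $BR_i(\alpha_{-i})\cap Y_i=\{y\}$ for some belief $\alpha_{-i}$ on $Y$. This notion does not depend on the state. At a full state, that belief is available and $Y$ leads, so by (L2) the reply to it is $y$. Thus
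$$\text{at a full state, every profile of essential actions is feasible.}\tag{4}$$

**Step 2:** *Every action in every $Y_i$ is essential, and $p(s^*,m)=Y$ for some $s^*\in C$.*

**Proof.** Consider a full state, and let $y_i$ be player $i$'s oldest action in $Y_i$, that is, the last element of $Y_i$ on his list. Suppose $y_i$ is not essential. As $Y$ is a prep set, each belief of $i$ on $Y$ then has a best reply in $Y_i\setminus\{y_i\}$, which in particular is nonempty. Deleting $y_i$ from $Y_i$ only restricts the beliefs of the other players, so it turns $Y$ into a smaller prep set. This set leads, contradicting Lemma A.1.

Hence each $y_i$ is essential, and by (4) the profile $(y_i)_{i\in N}$ can be played. The resulting state is again full. Indeed, before this move every other action in $Y_i$ had been used more recently than $y_i$, hence within the last $T-1$ periods, so it stays in the window.

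Make this move $m$ times in a row. Each move rotates the first $|Y_i|$ entries of $i$'s list by one place. So every action in $Y_i$ is oldest, and is played, in at least one of these $m$ periods. Both claims follow, with $s^*$ the final state. □

**Step 3:** *$Y$ is minimal.*

**Proof.** Let $X\subseteq Y$ be a prep set. Choose a sequence of $m$ profiles in $X$ in which each player $i$ uses every action in $X_i$, and play it from $s^*$. After $k\le m$ of these profiles, all actions of $Y$ have been used within the last $m+k\le 2m\le T$ periods, so the state is full. By Step 2 and (4), each profile of the sequence is therefore feasible in its turn. The final state $s$ satisfies $p(s,m)=X$. By (L1) and Lemma A.1, $X=Y$. □

This proves Theorem 4.1.

## Appendix B. Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** Lemma A.1 and Steps 1 and 2 use only (2); note that (2) implies $m\le T$. It remains to replace Step 3.

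If $Y$ is a single profile, it is minimal. Otherwise, some player has two essential actions, and hence two different beliefs on $Y$. So at least two of the sets $Y_j$ have more than one element, and for every $i$,
$$T\ \ge\ 1+\sum_{j\in N}(|Y_j|-1)\ \ge\ |Y_i|+1.$$

Let $X\subseteq Y$ be a prep set. A *block* of player $i$ is a run of $|Y_i|$ periods in which he uses each action of $Y_i$ once. His last $|Y_i|$ moves in Step 2 form a block. From $s^*$ on, schedule his actions in consecutive blocks, each either equal to the preceding block or obtained from it by exchanging two adjacent entries. Adjacent exchanges generate all permutations, so we can arrange that, from some point on, all his blocks end with the $|X_i|$ actions of $X_i$.

In this schedule, successive uses of any action in $Y_i$ are at most $|Y_i|+1\le T$ periods apart. The window thus always equals $Y$, and by Step 2 and (4) all players can follow their schedules simultaneously. After a number of periods that is a sufficiently large common multiple of $|Y_1|,\dots,|Y_n|$, every player $i$ has just completed a block ending with $X_i$. Then $X$ leads, and Lemma A.1 gives $X=Y$. □

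**Proof of Proposition 5.2.** The states again form a finite Markov chain. Keep the definition of a leading set, so that all actions of a leading set are on the lists. Properties (L1) and (L3) are unaffected. Under the hypothesis of (L2), the list contains a best reply, so the reply is unique and (L2) holds too. The only replies used in the preceding proofs that are not covered by (L2) are those in Step 1. There it matters only that replies exist and are best replies, which remains true. Appendix A and the proof of Proposition 5.1 therefore apply as they stand. □
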